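# GLOBAL SADDLE POINTS OF AUGMENTED LAGRANGIANS AND THE COMPLEXITY OF NONCONVEX QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a well-conditioned global saddle point of an augmented Lagrangian makes a nonconvex problem with quadratic data tractable. Suppose that the solutions lie in a known ball and that, on a ball twice as large, the augmented Lagrangian at some unknown multiplier exceeds the optimal value by at least $\gamma$ times the squared distance to the solution set. We define a condition number $\kappa$. For the standard augmented Lagrangians it is of order $c\ell^2/\gamma$, where $c$ is the penalty parameter and $\ell$ bounds the Frobenius norm of the constraint Jacobian and, in minimax problems, the individual gradients. Given these constants, a unique solution can be found to accuracy $\varepsilon$ by solving $2^{O(1+\kappa)}\lceil\log_2(1/\varepsilon)\rceil$ convex problems of the size of the Shor relaxation. A randomized version handles nonunique solutions. The dimension and the number of constraints enter this count only through $\kappa$. For equality constrained problems with a unique solution and the Hestenes–Powell Lagrangian, we also prove that Lasserre's relaxation of order $O(1+\kappa^4)$ is exact. Under the randomized exponential time hypothesis, the dependence of the running time on $\kappa$ must be exponential, and the saddle point assumption cannot be replaced by quadratic growth of the objective.

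**Keywords.** Augmented Lagrangian; Global saddle point; Nonconvex quadratic optimization; Parameterized complexity; Moment relaxation.

## 1. INTRODUCTION

A nonconvex problem whose ordinary Lagrangian has a duality gap may still have a global saddle point of an augmented Lagrangian. Existence theorems go back to Rockafellar [2], and are now available for many classes of problems and merit functions [3, 4, 5, 6]. Dolgopolik [1] placed them within a theory of *minimax exactness*, which also covers Lagrangians that are nonlinear in the objective. His localization principle reduces existence to a local analysis near the optimal solutions.

These theorems leave open what a global saddle point is worth computationally. Methods that use augmented Lagrangians to reach a global solution, such as those in [7, 8], minimize a nonconvex function globally at every iteration. Even for quadratic data this function is typically quartic or worse, and the right multiplier is not known in advance.

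Nonconvex quadratic problems are known to be tractable in several other situations. The Shor relaxation may be exact [9], which corresponds to the absence of an ordinary duality gap. Problems with a fixed number of constraints are solvable in polynomial time, with an exponent that grows with this number [10, 11, 12]. For linear constraints and a fixed number of negative eigenvalues there is an algorithm polynomial in $1/\varepsilon$ [13]. Lasserre's hierarchy [14] converges finitely under the standard optimality conditions [15], but that theorem gives no bound on the order. Recent work in quantum complexity [16], building on [17], gives dimension-free results for approximate quadratic feasibility on the sphere, at a cost that grows as the tolerance decreases.

Our goal is to show that, for quadratic data, the conditioning of a global saddle point controls the cost of global optimization at every accuracy. We assume that the solutions lie in a known ball and that the saddle inequality holds with quadratic growth, and we define a condition number $\kappa$. There are three results.

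1. Given the constants that define $\kappa$, the distance to the solution set can be halved by solving $2^{O(1+\kappa)}$ convex problems (Theorem 4.1). The method is deterministic if the solution is unique and randomized otherwise. It uses neither the multiplier nor the merit function, and it needs no constraint qualification.
2. For equality constraints, a unique solution and the Hestenes–Powell Lagrangian, the moment relaxation is exact at an order that depends only on $\kappa$ (Theorem 6.1).
3. Under the randomized exponential time hypothesis, no algorithm runs in time $2^{o(\kappa)}$ times a polynomial. Moreover, quadratic growth without a saddle point gives no analogue of the first result (Theorem 7.1).

Several ingredients have precedents. Rounding by random signs comes from [18]. Our convex problem resembles the penalized relaxation of [19], with the spectral norm in place of the trace. The idea that a spectral problem either has a good primal solution or has a dual solution that improves the current centre is taken from robust mean estimation [20]. Branching along eigenvectors of the primal residual is used in [21], and restarts under growth conditions are standard [22]. The reweighting step in Section 6 is a variant of the arguments in [23, 24].

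Section 2 describes the problem and the saddle point assumption. Section 3 converts a saddle point into an exact family of convex problems, and Section 4 shows how to search this family. Three augmented Lagrangians are treated in Section 5. Sections 6 and 7 contain the results on moment relaxations and the lower bounds.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $B_r$ for the closed ball of radius $r$ centred at the origin. A map is called *quadratic* if its components are polynomials of degree at most two. We consider the problem
$$\min\ \varphi(Q(x))\quad\text{subject to}\quad x\in A. \tag{$\mathcal P$}$$
Here $Q$ is a quadratic map from $\mathbb R^d$ to a Euclidean space. The function $\varphi$ is convex, takes values in $\mathbb R\cup\{+\infty\}$, and is continuous on its closed effective domain. The main example is
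$$\min\ \max_{1\le j\le m}f_j(x)\quad\text{subject to}\quad G(x)\in\mathcal C,\quad x\in A, \tag{2.1}$$
where $f_j$ and $G$ are arbitrary quadratic maps and $\mathcal C$ is a closed convex cone. It includes equality, inequality and bilinear matrix inequality constraints.

Let $f_*$ be the optimal value and $\Omega_*$ the set of global solutions. We always assume that $f_*$ is finite, $A$ is closed, and
$$\emptyset\ne\Omega_*\subseteq B_1,\qquad B_2\subseteq A. \tag{2.2}$$
If $A=\mathbb R^d$ and a bound on the solutions is known, then (2.2) is a matter of scaling. Any constraint that may be active, including a ball constraint, should be put into $G$.

A *merit function* is a function $F(x,\lambda,c)=\Phi(Q(x),\lambda,c)$, where $\lambda$ belongs to a parameter set $\Lambda$ and $c>0$. We require $\Phi$ to be finite, continuous in its first argument, nondecreasing in $c$, and to satisfy the weak duality inequality $\Phi(\cdot,\lambda,c)\le\varphi$.

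**Definition 2.1.** The merit function $F$ has a *strong global saddle point* with multiplier $\lambda_*$, penalty parameter $c$ and growth constant $\gamma>0$ if
$$F(x,\lambda_*,c)\ge f_*+\gamma\operatorname{dist}(x,\Omega_*)^2\qquad\forall x\in A. \tag{2.3}$$

By weak duality and monotonicity, (2.3) implies
$$F(x_*,\lambda,c')\le f_*=F(x_*,\lambda_*,c')\le F(x,\lambda_*,c')$$
for all $x_*\in\Omega_*$, $x\in A$, $\lambda\in\Lambda$ and $c'\ge c$. Thus $(x_*,\lambda_*)$ is a global saddle point in the sense of [1]. The localization principle of [1] has the following counterpart.

**Proposition 2.1.** *Let $A$ be compact and $\lambda_*\in\Lambda$. Then (2.3) holds for some $c,\gamma>0$ if and only if*

1. *every $x_*\in\Omega_*$ has a neighbourhood on which the inequality in (2.3) holds for some $c,\gamma>0$;*
2. *$\sup_{c>0}F(x,\lambda_*,c)>f_*$ for all $x\in A\setminus\Omega_*$.*

*Proof.* Necessity is clear. Conversely, since $\Omega_*$ is compact and $F$ is monotone in $c$, the inequality holds with common constants on $U\cap A$ for some open $U\supseteq\Omega_*$. The open sets $\{F(\cdot,\lambda_*,c)>f_*\}$ increase with $c$ and cover the compact set $A\setminus U$. Hence $F(\cdot,\lambda_*,c)-f_*$ is bounded below by a positive number on $A\setminus U$ for large $c$. As $A$ is bounded, it remains to decrease $\gamma$. $\square$

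The first condition is the usual consequence of second order sufficient conditions with a common multiplier. The second is automatic for the Lagrangians of Sections 5.1 and 5.2. For that of Section 5.3 it is the additional assumption in [1, Theorem 5.3].

## 3. GLOBAL SADDLE POINTS AND EXACT CONVEX PROBLEMS

The Shor relaxation is posed on the compact convex set
$$\mathcal X=\{(x,X)\mid X\succeq xx^T,\ \operatorname{Tr}X\le1\}.$$
For $q(x)=a+\langle b,x\rangle+\frac12\langle Hx,x\rangle$ put $q[x,X]=a+\langle b,x\rangle+\frac12\langle H,X\rangle$. We use the same notation componentwise for quadratic maps.

Let $(x,X)\in\mathcal X$, and let $W=X-xx^T=\sum_iw_ie_ie_i^T$ be a spectral decomposition. The *rounding* of $(x,X)$ is the random vector
$$\xi=x+\sum_{i=1}^d\epsilon_i\sqrt{w_i}\,e_i,$$
where the $\epsilon_i$ are independent uniform signs. It satisfies $\mathbb E\xi=x$ and $\mathbb E\xi\xi^T=X$, so $\mathbb EQ(\xi)=Q[x,X]$. Also $|\xi|\le|x|+\sqrt{\operatorname{Tr}W}\le2$, so $\xi\in A$.

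**Definition 3.1.** A number $K>0$ is a *curvature bound* for $F(\cdot,\lambda_*,c)$ if
$$\mathbb EF(\xi,\lambda_*,c)\le\Phi(Q[x,X],\lambda_*,c)+K\|W\| \tag{3.1}$$
for every $(x,X)\in\mathcal X$ and every rounding $\xi$ of it. If (2.3) holds as well, we call $\kappa=K/\gamma$ the *condition number* of the saddle point.

Explicit curvature bounds are given in Section 5. It is essential that (3.1) involves the spectral norm of $W$, which may be $d$ times smaller than its trace.

In the rest of this section and in the next one we assume (2.3) and (3.1). Fix a convex function $\Psi$ on $\mathcal X$, continuous on its closed effective domain, such that
$$\Phi(Q[x,X],\lambda_*,c)\le\Psi(x,X)\le\varphi(Q[x,X]). \tag{3.2}$$
One can always take $\Psi=\varphi(Q[\cdot])$, which requires no knowledge of $\Phi$ or $\lambda_*$.

For a *centre* $y\in\mathbb R^d$ define
$$M_y(x,X)=X-xy^T-yx^T+yy^T=W+(x-y)(x-y)^T.$$
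This matrix is affine in $(x,X)$. Hence the following problem is convex:
$$\min_{(x,X)\in\mathcal X}\ V_y(x,X):=\Psi(x,X)+K\|M_y(x,X)\|. \tag{$\mathcal P_y$}$$

**Proposition 3.1.** *For every centre $y$ and every $(x,X)\in\mathcal X$ with rounding $\xi$,*
$$V_y(x,X)\ge f_*+\gamma\,\mathbb E\operatorname{dist}(\xi,\Omega_*)^2. \tag{3.3}$$
*If $y\in\Omega_*$, then the optimal value of $(\mathcal P_y)$ equals $f_*$.*

*Proof.* Apply (2.3) at $\xi$ and take expectations. By (3.1) and (3.2),
$$f_*+\gamma\,\mathbb E\operatorname{dist}(\xi,\Omega_*)^2\le\Psi(x,X)+K\|W\|.$$
Since $0\preceq W\preceq M_y$, this gives (3.3). For $y\in\Omega_*$ one has $V_y(y,yy^T)\le f_*$. $\square$

It remains to find a good centre. For this we use dual solutions of $(\mathcal P_y)$. Let $\mathcal Z=\{Z\succeq0\mid\operatorname{Tr}Z=1\}$, so that $\|M_y\|=\max_{Z\in\mathcal Z}\langle Z,M_y\rangle$.

**Definition 3.2.** A *$\tau$-solution* of $(\mathcal P_y)$ consists of $(x_y,X_y)\in\mathcal X$ and $Z_y\in\mathcal Z$ such that
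$$V_y(x_y,X_y)\le\Psi(x,X)+K\langle Z_y,M_y(x,X)\rangle+\tau\qquad\forall(x,X)\in\mathcal X.$$

By the minimax theorem on $\operatorname{dom}\Psi\times\mathcal Z$, a $\tau$-solution exists for every $\tau\ge0$. Substituting $(x,X)=(z,zz^T)$ gives
$$V_y(x_y,X_y)\le f_*+K\langle Z_y(z-y),z-y\rangle+\tau\qquad\forall z\in\Omega_*. \tag{3.4}$$
So a centre need not be close to a solution in the Euclidean norm. It only has to be close in the seminorm defined by its own dual matrix, and that matrix has trace one.

## 4. THE BRANCHING PRINCIPLE

Covering a ball by balls of half the radius takes at least $2^d$ centres. The next lemma shows that for seminorms of trace one the dimension disappears, even if each seminorm is revealed only after its centre has been chosen.

**Lemma 4.1** (Branching principle). *Suppose that an oracle returns an arbitrary matrix $Z_y\in\mathcal Z$ for each queried point $y\in\mathbb R^d$. Given $y_0\in\mathbb R^d$, $r>0$ and an integer $n\ge1$, one can deterministically make at most $10^n$ queries with the following property. For every $z$ with $|z-y_0|\le r$, some queried point $y$ satisfies*
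$$\langle Z_y(z-y),z-y\rangle\le\frac{4r^2}{n}. \tag{4.1}$$

*Proof.* Put $s=r/\sqrt n$. We build a tree whose nodes are pairs $(y,b)$, where $b\ge0$ is an integer budget. The root is $(y_0,n)$.

At a node $(y,b)$ we query $y$. Let $\zeta_1\ge\dots\ge\zeta_d$ be the eigenvalues of $Z_y$, with orthonormal eigenvectors $e_1,\dots,e_d$. The children of the node are all the pairs
$$\Big(y+s\sum_ip_ie_i,\ b-t\Big),$$
where $1\le t\le b$, $p\in\mathbb Z^d$, $|p|^2=t$, and $p_i=0$ for $i>t$.

For a given $t$ the number of such vectors $p$ is at most
$$2^t\sum_{p\in\mathbb Z^t}2^{-|p|^2}=\Big(2\sum_{j\in\mathbb Z}2^{-j^2}\Big)^t\le5^t.$$
By induction, a subtree whose root has budget $b$ has at most $10^b$ nodes, because
$$1+\sum_{t=1}^b5^t10^{b-t}=1+10^b-5^b\le10^b.$$

Now fix $z$, and call a node *valid* if $|z-y|^2\le bs^2$. The root is valid. We show that a valid node violating (4.1) has a valid child. Budgets decrease strictly, so this proves the lemma.

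At such a node put $u_i=\langle z-y,e_i\rangle/s$ and $\zeta_{d+1}=0$. Since $\sum_i\zeta_i=1$, summation by parts gives
$$0<\sum_{i=1}^d\zeta_i(u_i^2-4)=\sum_{k=1}^d(\zeta_k-\zeta_{k+1})\sum_{i\le k}(u_i^2-4).$$
Hence $\sum_{i\le k}u_i^2>4k$ for some $k$. Let $p_i$ be $u_i$ rounded towards zero for $i\le k$, and let $p_i=0$ for $i>k$. By the triangle inequality $|p|>2\sqrt k-\sqrt k$, so $t:=|p|^2>k$. Moreover $p_i(u_i-p_i)\ge0$ for all $i$, and therefore
$$0\le|u-p|^2\le|u|^2-|p|^2\le b-t.$$
Thus $p$ defines a child, and this child is valid. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let (2.2) hold. Suppose that some merit function has a strong global saddle point with growth constant $\gamma$ and curvature bound $K$, and that $\gamma$ and $K$ are given. Put $\kappa=K/\gamma$ and $n=\lceil64\kappa\rceil$, and let $\varepsilon,\delta\in(0,1)$.*

1. *If $\Omega_*=\{x_*\}$, then a deterministic algorithm finds a point $x$ with $|x-x_*|\le\varepsilon$ by computing at most*
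$$10^n\lceil\log_2(1/\varepsilon)\rceil$$
*$\tau$-solutions of problems $(\mathcal P_y)$, all with $\tau\ge\gamma\varepsilon^2/16$.*
2. *In general, put $J=\lceil\log_2(1/(\varepsilon\sqrt\delta))\rceil$. A randomized algorithm finds, with probability at least $1-\delta$, a point $x$ with $\operatorname{dist}(x,\Omega_*)\le\varepsilon$ by computing at most*
$$10^nJ\lceil\log_2(2J/\delta)\rceil$$
*$\tau$-solutions of problems $(\mathcal P_y)$, all with $\tau\ge\gamma\varepsilon^2\delta/16$.*

*Proof.* Both algorithms run in stages $k=0,1,\dots$. Stage $k$ has a radius $r_k=2^{-k}$, a tolerance $\tau_k=\gamma r_k^2/16$, and a finite list $Y_k$ of starting points. Initially $Y_0=\{0\}$.

At stage $k$ we run the procedure of Lemma 4.1 with radius $r_k$ from every point of $Y_k$. A query $y$ is answered by computing a $\tau_k$-solution of $(\mathcal P_y)$. Among all queries of the stage we select one with the smallest value $V_y(x_y,X_y)$. Denote this value by $v_k$, the selected pair by $(x_k,X_k)$, and its rounding by $\xi_k$.

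Call $Y_k$ *good* if it contains a point within distance $r_k$ of $\Omega_*$. The list $Y_0$ is good by (2.2). If $Y_k$ is good, then Lemma 4.1 and (3.4) give
$$v_k\le f_*+\frac{4Kr_k^2}{n}+\tau_k\le f_*+\frac{\gamma r_k^2}{8}.$$
By Proposition 3.1,
$$\mathbb E\operatorname{dist}(\xi_k,\Omega_*)^2\le r_k^2/8. \tag{4.2}$$

Suppose first that $\Omega_*=\{x_*\}$, and set $Y_{k+1}=\{x_k\}$. Jensen's inequality and (4.2) give $|x_k-x_*|\le r_{k+1}$. Hence every list is good, and the first claim follows after $\lceil\log_2(1/\varepsilon)\rceil$ stages.

In the general case let $Y_{k+1}$ consist of $N=\lceil\log_2(2J/\delta)\rceil$ independent samples of $\xi_k$. If $Y_k$ is good, then by (4.2) and Markov's inequality each sample lies within $r_{k+1}$ of $\Omega_*$ with probability at least $1/2$. So all the lists $Y_0,\dots,Y_{J-1}$ are good, except with probability at most $J2^{-N}\le\delta/2$.

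The output is one sample of $\xi_{J-1}$. Given that $Y_{J-1}$ is good, its distance from $\Omega_*$ exceeds $\varepsilon$ with probability at most
$$\frac{r_{J-1}^2}{8\varepsilon^2}=\frac{4^{-J}}{2\varepsilon^2}\le\frac\delta2.\qquad\square$$

*Remark 4.1.* With $\Psi=\varphi(Q[\cdot])$, the merit function appears only in the analysis. One may therefore use the constants of whichever merit function is best conditioned for the problem, for instance one with a separate penalty weight for each constraint. We have not optimized the numerical constants.

## 5. APPLICATIONS TO AUGMENTED LAGRANGIANS

For a quadratic map $G$ put
$$\ell(G)=\max_{|x|\le2}\|DG(x)\|_F.$$
Let $H_i$ be the Hessians of the components of $G$ in an orthonormal basis. For a unit vector $v$, the rows of $DG(2v)-DG(-2v)$ are $4H_iv$. Consequently
$$\sum_i|H_iv|^2\le\tfrac14\ell(G)^2|v|^2\qquad\forall v\in\mathbb R^d. \tag{5.1}$$

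**Lemma 5.1.** *Let $\xi$ be a rounding of $(x,X)\in\mathcal X$.*

1. *If $G$ is a quadratic map and $\theta$ has an $L$-Lipschitz gradient on a convex set containing $G(B_2)$, then*
$$\mathbb E\,\theta(G(\xi))\le\theta(G[x,X])+\tfrac L2\ell(G)^2\|W\|.$$
2. *If $q$ is a scalar quadratic function and $t>0$, then*
$$\ln\mathbb E\,e^{tq(\xi)}\le t\,q[x,X]+3t^2\ell(q)^2\|W\|.$$

*Proof.* Let $q$ have Hessian $H$, and write $H_{ij}=\langle He_i,e_j\rangle$. Then
$$q(\xi)-q[x,X]=\sum_i\epsilon_i\sqrt{w_i}\,\langle\nabla q(x),e_i\rangle+\sum_{i<j}\epsilon_i\epsilon_j\sqrt{w_iw_j}\,H_{ij}.$$
The summands are centred and uncorrelated, so
$$\operatorname{Var}q(\xi)\le\|W\|\Big(|\nabla q(x)|^2+\sum_jw_j|He_j|^2\Big)=\|W\|\,\mathbb E|\nabla q(\xi)|^2.$$
Summing over the components of $G$ gives $\mathbb E|G(\xi)-G[x,X]|^2\le\ell(G)^2\|W\|$. The first claim now follows from the quadratic upper bound for $\theta$ at the point $G[x,X]=\mathbb EG(\xi)$.

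For the second claim we use the following consequence of the logarithmic Sobolev inequality [25, Section 5.2]. Let $\epsilon^{(i)}$ denote $\epsilon\in\{-1,1\}^d$ with its $i$th sign reversed. If a function $g$ satisfies $\sum_i(g(\epsilon)-g(\epsilon^{(i)}))^2\le v$ for all $\epsilon$, then $\ln\mathbb Ee^{t(g-\mathbb Eg)}\le t^2v/4$.

For $g(\epsilon)=q(\xi)$ one has
$$g(\epsilon)-g(\epsilon^{(i)})=2\epsilon_i\sqrt{w_i}\,\langle\nabla q(\xi),e_i\rangle-2w_iH_{ii}.$$
Here $|H_{ii}|\le\ell(q)/2$ by (5.1), and $\sum_iw_i^2\le\|W\|$ because $\operatorname{Tr}W\le1$. By the triangle inequality one can take $v=9\ell(q)^2\|W\|$. $\square$

### 5.1. Example I: He–Wu–Meng's augmented Lagrangian

For the problem of minimizing $f$ subject to $g_i\le0$, the augmented Lagrangian of [26] is
$$\mathcal L(x,\lambda,c)=f(x)+\sum_i\frac1c\int_0^{cg_i(x)}\Big(\sqrt{t^2+\lambda_i^2}+t\Big)\,dt.$$
It is a merit function by [1, Lemma 5.1]. The derivative of the $i$th term with respect to $g_i$ equals $\sqrt{c^2g_i^2+\lambda_i^2}+cg_i$, which is $2c$-Lipschitz. By Lemma 5.1, Theorem 4.1 applies to any strong global saddle point of $\mathcal L$ with
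$$\kappa=c\,\ell(g)^2/\gamma.$$

### 5.2. Example II: cone constraints and nonconvex semidefinite programs

For the problem of minimizing $f$ subject to $G(x)\in\mathcal C$, consider the quadratic augmented Lagrangian [3]
$$\mathcal L(x,\lambda,c)=f(x)+\frac1{2c}\Big(\operatorname{dist}(\lambda+cG(x),\mathcal C)^2-|\lambda|^2\Big).$$
Its second term is nondecreasing in $c$, is nonpositive for $G(x)\in\mathcal C$, and has a $c$-Lipschitz gradient with respect to $G(x)$. Hence one can take
$$K=\tfrac c2\,\ell(G)^2,\qquad\kappa=c\,\ell(G)^2/(2\gamma). \tag{5.2}$$
For equality constraints $h=0$ we obtain the Hestenes–Powell Lagrangian $f+\langle\lambda,h\rangle+\frac c2|h|^2$.

In the equality constrained case one can see what a small $\kappa$ requires. Suppose that the solution $x_*$ is unique, and let $H$ be the Hessian of $f+\langle\lambda_*,h\rangle$. Then (2.3) gives $H+c\,Dh(x_*)^TDh(x_*)\succeq2\gamma I$. Taking the trace over the negative eigenspace of $H$ shows that its dimension is at most $\kappa$. This subspace depends on the unknown multiplier, and $f$ and the $h_i$ may have any number of negative eigenvalues.

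### 5.3. Example III: a nonlinear augmented Lagrangian for minimax problems

For the problem of minimizing $\max_jf_j$ subject to $h=0$, the paper [1] introduced the merit function
$$\mathcal L(x,\alpha,\mu,c)=\frac1c\ln\Big(\sum_{j=1}^m\alpha_je^{cf_j(x)}\Big)+\langle\mu,h(x)\rangle+\frac c2|h(x)|^2,$$
where $\alpha$ lies in the standard simplex. By concavity of the logarithm and the second part of Lemma 5.1,
$$\mathbb E\,\frac1c\ln\sum_j\alpha_je^{cf_j(\xi)}\le\frac1c\ln\sum_j\alpha_je^{cf_j[x,X]}+3c\max_j\ell(f_j)^2\,\|W\|.$$
Thus Theorem 4.1 applies to any strong global saddle point of $\mathcal L$ with
$$\kappa=\frac c\gamma\Big(3\max_j\ell(f_j)^2+\frac12\ell(h)^2\Big).$$
The number $m$ of functions does not appear in this formula.

*Remark 5.1* (Running time). Let $\mathcal C$ be a product of zero, nonpositive and negative semidefinite cones. In all three examples the constraint term $\theta$ of $\Phi(\cdot,\lambda_*,c)$ is nonpositive on $\mathcal C$. Let $\rho$ be a Lipschitz constant of $\theta$ on a ball centred at the origin and containing $G[\mathcal X]$. Then
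$$\Psi(x,X)=\max_jf_j[x,X]+\rho\operatorname{dist}(G[x,X],\mathcal C)$$
satisfies (3.2).

With this choice, $(\mathcal P_y)$ is a saddle point problem for a finite Lipschitz convex–concave function on $\mathcal X\times\mathcal Z$. The ellipsoid method [27] finds a $\tau$-solution in time polynomial in the size of the data and in the logarithms of $K$, $\rho$ and $1/\tau$. No Slater condition is needed, and a crude bound on $|\lambda_*|$ suffices to choose $\rho$. Counting spectral decompositions as polynomial time operations, the total running time is $2^{O(\kappa)}$ times a polynomial whose degree does not depend on $\kappa$.

## 6. EXACTNESS OF MOMENT RELAXATIONS

Consider the problem of minimizing $f$ subject to $h=0$. By (2.2) we may add the constraint $|x|\le1$. Let $\Sigma_N$ be the cone of polynomials $\sigma_0+\sigma_1(1-|x|^2)$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2N$ and $2N-2$. Note that $\Sigma_i\Sigma_j\subseteq\Sigma_{i+j}$.

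A linear functional $\pi$ on the polynomials of degree at most $2N$ is *admissible of order $N$* if it is nonnegative on $\Sigma_N$ and $\pi(ph_i)=0$ whenever $\deg p\le2N-2$. It is *normalized* if $\pi(1)=1$. Lasserre's relaxation of order $N$ is the semidefinite program of minimizing $\pi(f)$ over the normalized admissible functionals.

**Theorem 6.1.** *Let $f$ and $h$ be quadratic, let (2.2) hold, and let $\Omega_*=\{x_*\}$. Suppose that the Hestenes–Powell Lagrangian has a strong global saddle point. Define $\kappa$ by (5.2), and put $n=\max\{1,\lceil\kappa\rceil\}$. Then every normalized admissible functional of order $N\ge4n^4+n+1$ satisfies*
$$\pi(f)\ge f_*+\frac\gamma2\,\pi(|x-x_*|^2).$$
*In particular, the relaxation of order $N$ has optimal value $f_*$, and every optimal functional has first moment $x_*$.*

*Proof.* Put $s=|x-x_*|^2/4$ and $e=f-f_*-4\gamma s$, and let $K$ be as in (5.2). We shall use repeatedly that if $\pi$ is admissible of order $N$ and $p\in\Sigma_j$ with $j<N$, then $\pi(p\,\cdot)$ is admissible of order $N-j$.

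*Step 1: a global estimate.* We claim that every admissible functional of order at least $T+1$, where $T\ge1$, satisfies
$$\pi(e)\ge-\frac{2K}{\sqrt T}\,\pi(1). \tag{6.1}$$
If $\pi(1)=0$, then $\pi(|x|^2)=0$, so $\pi$ vanishes on all quadratic functions. We may therefore assume that $\pi$ is normalized.

The first and second moments $(\bar x,X)$ of a normalized admissible functional belong to $\mathcal X$ and satisfy $h[\bar x,X]=0$. Apply Proposition 3.1 with $\Psi=\varphi(Q[\cdot])$ and $y=\bar x$. Since $\mathbb E|\xi-x_*|^2=4\pi(s)$, we get
$$\pi(e)\ge-K\|W\|,\qquad W=X-\bar x\bar x^T. \tag{6.2}$$

Let $u$ be a unit eigenvector for the largest eigenvalue of $W$, and put $p_\pm=1\pm\frac12\langle u,x-\bar x\rangle$. These polynomials lie in $\Sigma_1$, because $|\bar x|\le1$ and
$$1\pm\langle u,x\rangle=\tfrac12|x\pm u|^2+\tfrac12(1-|x|^2).$$
The functionals $\pi(p_\pm\,\cdot)$ are thus normalized and admissible of order one less, and their average is the restriction of $\pi$. Their first moments are $\bar x\pm\frac12Wu$. The squared norms of these two vectors average to $|\bar x|^2+\frac14\|W\|^2$.

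Choose one of the two functionals uniformly at random, and repeat the construction $T$ times in all. This gives a martingale $\pi_0=\pi,\pi_1,\dots,\pi_T$, with first moments $\bar x_t$ and matrices $W_t$, such that
$$\frac14\sum_{t<T}\mathbb E\|W_t\|^2\le\mathbb E|\bar x_T|^2\le1.$$
Hence $\mathbb E\|W_t\|\le2/\sqrt T$ for some $t$. Since $\pi(e)=\mathbb E\pi_t(e)$, inequality (6.2) applied to $\pi_t$ proves (6.1).

*Step 2: a local estimate.* We claim that every admissible functional of order at least two satisfies
$$\pi(e)\ge-K\pi(s^2). \tag{6.3}$$
Write $v=x-x_*$ and $h(x)=Dv+q(v)$, where $D=Dh(x_*)$ and $q_i(v)=\frac12\langle H_iv,v\rangle$.

By (2.3), the function $e+\langle\lambda_*,h\rangle+\frac c2|h|^2$ attains its minimum value zero at the interior point $x_*$ of $A$. Its second order Taylor polynomial at this point is
$$e+\langle\lambda_*,h\rangle+\tfrac c2|Dv|^2,$$
which is therefore a sum of squares. Also $|Dv|^2-|q|^2=\langle h,Dv-q\rangle$ is annihilated by $\pi$. It follows that $\pi(e)\ge-\frac c2\pi(|q|^2)$.

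By Lagrange's identity, each polynomial $|v|^2|H_iv|^2-\langle H_iv,v\rangle^2$ is a sum of squares. Together with (5.1), this shows that $\ell(h)^2s^2-|q|^2$ is a sum of squares. This proves (6.3).

*Step 3: combining the estimates.* Both $s$ and $1-s$ belong to $\Sigma_1$, since
$$4(1-s)=|x+x_*|^2+2(1-|x|^2)+2(1-|x_*|^2).$$
Let $\pi$ be as in the theorem. Put $a_i=\pi(s(1-s)^i)$ for $0\le i\le n+1$, and $b_i=\pi(s^2(1-s)^i)$ for $0\le i\le n$. These numbers are nonnegative and satisfy
$$a_i-a_{i+1}=b_i,\qquad b_i-b_{i+1}=\pi(s^3(1-s)^i)\ge0.$$
Consequently $a_i\le a_0$ and $b_n\le a_0/(n+1)$.

Now use the identity
$$1=(1-s)^n+\sum_{i=0}^{n-1}s(1-s)^i.$$
Apply (6.3) to $\pi((1-s)^n\,\cdot)$. Apply (6.1) with $T=4n^4$ to each $\pi(s(1-s)^i\,\cdot)$. All these functionals have order at least $N-n\ge T+1$. Summing, we obtain
$$\pi(e)\ge-Kb_n-\frac K{n^2}\sum_{i=0}^{n-1}a_i\ge-\frac{2K}n\,a_0\ge-2\gamma\,\pi(s).$$
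This is the required inequality. The remaining claims follow because evaluation at $x_*$ is admissible and $|\pi(x)-x_*|^2\le\pi(|x-x_*|^2)$. $\square$

For bounded $\kappa$, such a problem is thus solved exactly by one semidefinite program of polynomial size.

## 7. LOWER BOUNDS

The *randomized exponential time hypothesis* asserts that, for some $\beta>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ variables in time $O(2^{\beta N})$. By [28], it implies the same assertion, possibly with a smaller $\beta$, for formulas promised to have at most one satisfying assignment.

In this section an algorithm receives rational data of a problem satisfying (2.2) with $A=B_2$, the constants named below, and a rational $\varepsilon>0$. With probability at least $2/3$ it must return a point within $\varepsilon$ of $\Omega_*$. We denote the length of the input by $S$.

**Theorem 7.1.** *Assume the randomized exponential time hypothesis.*

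1. *Consider equality constrained quadratic problems whose Hestenes–Powell Lagrangian has a strong global saddle point with given $c$ and $\gamma$, and with condition number (5.2) at most a given $\kappa$. No algorithm solves them in time $2^{o(\kappa)}S^{O(1)}$.*
2. *Consider problems $\min_{x\in B_2}\max_jf_j(x)$ with quadratic $f_j$ such that, for given $\ell$ and $\gamma$, one has $\ell(f_j)\le\ell$ for all $j$ and*
$$\max_jf_j(x)\ge f_*+\gamma\operatorname{dist}(x,\Omega_*)^2\qquad\forall x\in B_2.$$
*No algorithm solves them in time $g(\ell,\gamma,\varepsilon)S^{O(1)}$, whatever the function $g$.*

*Proof.* Fix $k\ge3$. Below, $C$ denotes various positive constants that depend only on $k$.

*The construction.* Take a 3-CNF formula with $N$ variables and at most one satisfying assignment. Split the variables into $k$ blocks of size at most $\nu=\lceil N/k\rceil$. For each set $T$ of three blocks, let $S_T$ consist of the assignments to these blocks that satisfy every clause whose variables lie in them. We may assume that each $S_T$ is nonempty. For $s\in S_T$ and $b\in T$, write $s_b$ for the restriction of $s$ to the block $b$.

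Encode the assignments $\omega$ of a block by unit vectors $a(\omega)\in\{\pm L^{-1/2}\}^L$ so that distinct assignments have inner product at most $1/2$. The greedy Gilbert–Varshamov construction does this in time $2^{O(\nu)}$, with $L=O(\nu)$ a perfect square.

Our variables are $t_b\in\mathbb R^L$ and $u_T\in\mathbb R^{S_T}$. The objective is $f=\sum_b(1-|t_b|^2)$, and the constraints $h=0$ are
$$h_T=|u_T|^2-1=0,\qquad h_{T,b}=t_b-\sum_{s\in S_T}u_{T,s}^2\,a(s_b)=0\quad(b\in T).$$
All feasible points lie in $B_R$, where $R=k^2$. We work on $B_{2R}$. Dividing the variables by $R$ then gives (2.2) and multiplies both $\gamma$ and $\ell(\cdot)^2$ by $R^2$.

Suppose that the formula has a satisfying assignment $\sigma$, and put $a_b=a(\sigma_b)$. At a feasible point each $t_b$ is a convex combination of unit vectors, so $f\ge0$. Equality forces $a(s_b)=t_b$ whenever $u_{T,s}\ne0$. In that case the $t_b$ encode a satisfying assignment, which must be $\sigma$. Thus $f_*=0$, and $\Omega_*$ consists of the points with $t_b=a_b$ and $u_T=\pm e_{\sigma_T}$, where $e_{\sigma_T}$ is a coordinate vector.

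*The multiplier.* Let $p=\binom{k-1}2$ be the number of triples containing a given block. Define $\lambda_*$ by
$$\langle\lambda_*,h\rangle=\frac2p\sum_T\sum_{b\in T}\big(h_T+\langle a_b,h_{T,b}\rangle\big).$$
Then $|\lambda_*|\le C$. Put $\Delta_T=\sum_{s\ne\sigma_T}u_{T,s}^2$ and $\Delta=\sum_T\Delta_T$. Direct substitution gives
$$
\begin{aligned}
f+\langle\lambda_*,h\rangle&=-\sum_b|t_b-a_b|^2+\frac2p\sum_T\sum_{b\in T}\sum_{s\in S_T}u_{T,s}^2\big(1-\langle a_b,a(s_b)\rangle\big)\\
&\ge-\sum_b|t_b-a_b|^2+\frac\Delta p.
\end{aligned}\tag{7.1}
$$
We show that $\mathcal L=f+\langle\lambda_*,h\rangle+\frac c2|h|^2$ satisfies (2.3) on $B_{2R}$, with $c$ and $\gamma$ depending only on $k$.

*Points near the solutions.* For $b\in T$,
$$t_b-a_b=h_{T,b}+h_Ta_b+\sum_su_{T,s}^2(a(s_b)-a_b).$$
Hence $\sum_b|t_b-a_b|^2\le8k(|h|^2+\Delta^2)$. Moreover,
$$\big||u_{T,\sigma_T}|-1\big|\le|u_{T,\sigma_T}^2-1|=|h_T-\Delta_T|.$$
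It follows that $\operatorname{dist}(\cdot,\Omega_*)^2\le C(\Delta+|h|^2)$ on $B_{2R}$.

If $\Delta\le\Delta_0:=1/(16kp)$ and $c\ge16k+2$, then (7.1) gives $\mathcal L\ge\Delta/(2p)+|h|^2$. This is the required growth at such points.

*The remaining points.* We claim that there is $\eta>0$, depending only on $k$, such that $f\le\eta$ and $|h|\le\eta$ imply $\Delta\le\Delta_0$.

Suppose that both inequalities hold with $\eta\le1/2$. Then $|t_b|\le1+2\eta$ for every $b$, so $f\le\eta$ gives $1-|t_b|^2\le C\eta$ for every $b$. Therefore
$$\sum_su_{T,s}^2|a(s_b)-t_b|^2=1-|t_b|^2+h_T(1+|t_b|^2)+2\langle t_b,h_{T,b}\rangle\le C\eta.$$
Call $s\in S_T$ *close* if $|a(s_b)-t_b|<1/2$ for all $b\in T$. The elements that are not close have total weight $\sum u_{T,s}^2\le C\eta$, while $|u_T|^2\ge1/2$. For small $\eta$, each $S_T$ thus has a close element.

Distinct code vectors are at distance at least one. Hence the close elements are unique and agree on common blocks. Together they form a satisfying assignment, which is $\sigma$. So $\Delta\le C\eta$, and the claim follows.

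On $B_{2R}$ we have $f\ge-4R^2$ and
$$\mathcal L\ge f-\frac{|\lambda_*|^2}c+\frac c4|h|^2.$$
If $\Delta>\Delta_0$, then $f>\eta$ or $|h|>\eta$. In either case $\mathcal L\ge\eta/2$, once $c$ is large enough in terms of $k$. Since $\operatorname{dist}(\cdot,\Omega_*)\le3R$, inequality (2.3) follows.

*Proof of the first claim.* On $B_{2R}$,
$$\|Dh\|_F^2=16\sum_T|u_T|^2+3\binom k3L\le CN.$$
Thus we can take $\kappa=CN$. For fixed $k$ and large $N$, the size of the problem and the time needed to construct it are $2^{O(N/k)}$, with an absolute constant in the exponent.

A point within $1/3$ of $\Omega_*$, that is, within $\varepsilon=1/(3R)$ after rescaling, determines $\sigma$: decode each $t_b$ to the nearest code vector. The supposed algorithm would therefore find $\sigma$ in time $2^{O(N/k)+o(N)}$. We stop it at this time bound and accept only if the decoded assignment satisfies the formula, so unsatisfiable formulas are never accepted. For large $k$ this contradicts the hypothesis.

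*Proof of the second claim.* Let $\mathcal W$ be the set of points of $L^{-1/2}\mathbb Z^L$ of norm at most two. It has $2^{O(L)}$ elements. Every unit vector is within $1/2$ of $\mathcal W$, so $\max_{w\in\mathcal W}\langle w,v\rangle\ge|v|/2$ for all $v$. Take as the functions $f_j$ all the functions
$$f\pm\rho h_T,\qquad f+\rho\langle w,h_{T,b}\rangle\quad(w\in\mathcal W).$$
On $B_{2R}$ we have $|h|\le C$, and so $\mathcal L\le f+C|h|$. For a suitable $\rho$ depending only on $k$, it follows that
$$\max_jf_j\ge\mathcal L\ge\gamma\operatorname{dist}(\cdot,\Omega_*)^2.$$
The left-hand side vanishes on $\Omega_*$, so the minimax problem has the same solutions and optimal value as before. Each $f_j$ has gradient of norm at most $C$ on $B_{2R}$.

Thus $\ell$, $\gamma$ and $\varepsilon$ depend only on $k$, while the size is again $2^{O(N/k)}$. We reach the same contradiction. $\square$

*Remark 7.1.* Compare the second claim with Example III. If the smooth Lagrangian of [1] grows quadratically at a saddle point, then the minimax problem is solvable in polynomial time with an exponent independent of $c$, $\ell$ and $\gamma$. If only the maximum function is known to grow quadratically, then under the hypothesis there is no such exponent.

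## 8. CONCLUSIONS

For problems with quadratic data and solutions in a known ball, a global saddle point with quadratic growth has a precise computational meaning. Given the constants defining its condition number $\kappa$, the distance to the solution set can be halved by solving $2^{O(1+\kappa)}$ convex problems, with randomization if the solution is not unique. Under the randomized exponential time hypothesis, the exponential dependence on $\kappa$ cannot be avoided. For equality constraints and a unique solution, the condition number of the Hestenes–Powell Lagrangian also bounds the order at which the moment hierarchy becomes exact. We do not know whether the order $O(1+\kappa^4)$ can be reduced to $O(1+\kappa)$.
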